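# ON THE MINIMAX OPTIMALITY OF BLOCK THRESHOLDING OVER CLASSES INVARIANT UNDER DYADIC REARRANGEMENT

Claude

*Autonomous unpublished manuscript*

*Abstract:* Block thresholding is known to remove logarithmic factors from convergence rates over particular function classes. We construct one block thresholded estimator that does so over every class of wavelet coefficient arrays that is closed under shrinking coefficients and under exchanging the two halves of a dyadic interval. Apart from an additive term of parametric order, its maximum risk is within a constant factor of the minimax risk, and the factor depends on neither the class nor the sample size. For squared error this holds with normal errors. For Besov and Triebel–Lizorkin norms with indices in a fixed bounded range, it holds when the errors in the coefficients are independent and sub-Gaussian, with unknown and possibly different distributions. In the latter model we also show that the minimax risk, for any monotone norm with the same invariance, is equivalent to a deterministic modulus of continuity. The estimator can be computed in $O(n\log n)$ operations.

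*Key words and phrases:* Adaptivity, block thresholding, Doppler function, dyadic tree, minimax risk, modulus of continuity, oracle inequality.

## 1. Introduction

Hall, Kerkyacharian and Picard (1999) showed that thresholding wavelet coefficients in blocks gives exact minimax rates for curves with jumps, chirps and Dopplers, provided the smooth part of the curve determines the rate. Their result invites a broader question. Is there a single estimator that attains the minimax rate whatever the irregularities may be, so long as nothing is known about where they occur?

Later work has treated this question mainly on the Besov scale. Cai (1999) refined the choice of block length and threshold, although rules with fixed blocks lose a logarithm on the sparser Besov bodies (see Cai (2012)). Exact rates on those bodies were obtained by Juditsky (1997), Birgé and Massart (2001), Johnstone and Silverman (2005), Zhang (2005) and Cai and Zhou (2009). Schmidt-Hieber (2013) adapted to all $L_p$ losses over Hölder balls.

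Membership of these classes is unaffected by permuting the coefficients within a level. They therefore cannot express the fact that the large coefficients of a Doppler lie side by side, or that those of a jump lie one above another. A theory for more general classes is given by Donoho, Johnstone, Kerkyacharian and Picard (1995). It bounds the risk by a modulus of continuity, but leaves a logarithmic gap between the upper and lower bounds.

In the present paper we answer the question for all classes that we call *location-free*. These are the sets of coefficient arrays that are preserved when coefficients are shrunk, and when the two halves of a dyadic interval are exchanged. Such a class may prescribe any pattern of clustering within and across levels. It need not be convex, and it may change with sample size. We show that one block thresholded estimator is minimax over all of these classes, up to a constant factor and a term of parametric order. The same estimator serves for a range of losses, including $L_p$ losses with $1<p\le q$ for any $q$ fixed in advance. We also close the logarithmic gap in the modulus of continuity, by measuring noise through its largest mean square over blocks that contain the root of the dyadic tree.

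For squared error our lower bound holds with normal errors. For other losses it holds in the model where the errors in the coefficients are independent and sub-Gaussian, but otherwise unknown. The distinction is needed. When the errors are known to be normal, coefficients too small to be estimated can jointly reveal the positions of others, and we give an example where the modulus then overstates the risk. Our main technical result shows that independent errors of unknown distribution can prevent this completely. A fixed fraction of any pattern allowed by the modulus can be placed at random so that the data have exactly the law of pure noise.

Section 2 describes the model and the estimator. Section 3 introduces the classes, the losses and the modulus. Section 4 states the results and relates them to earlier work. Proofs are given in Section 5.

## 2. Model and Estimator

Let $n=2^J$, and let $\mathcal T$ be the set of dyadic intervals $t=[j2^{-i},(j+1)2^{-i})\subseteq[0,1)$ with $0\le i<J$. Call $i=i(t)$ the level of $t$. Joining each interval to its two halves makes $\mathcal T$ a binary tree, with root $o=[0,1)$ and graph distance $d$. We observe

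$$Y_t=\theta_t+\xi_t,\qquad t\in\mathcal T, \tag{2.1}$$

where $\theta$ is an array of wavelet coefficients. Write $|x|_2$ for the Euclidean norm of an array $x$, and $e_t$ for the array that equals 1 at $t$ and 0 elsewhere. Absolute values, powers and inequalities of arrays are taken componentwise. For a set $U$, $|U|$ is its cardinality and $1_U$ its indicator.

The noise level $\varepsilon>0$ is known. Let $\mathcal S=\mathcal S(\varepsilon)$ be the set of laws of $\xi$ for which

$$E\exp\langle u,\xi\rangle\le\exp(\varepsilon^2|u|_2^2/2)\quad\text{for all arrays }u. \tag{2.2}$$

Let $\mathcal I=\mathcal I(\varepsilon)$ be the subset under which the $\xi_t$ are independent and symmetric.

Consider regression on $n$ equally spaced points, with independent sub-Gaussian errors of parameter $\sigma$. An orthogonal wavelet transform, scaled by $n^{-1/2}$, gives (2.1) with an error law in $\mathcal S(\sigma n^{-1/2})$. It also gives one scaling coefficient, which needs no thresholding. Our upper bounds hold throughout $\mathcal S$, so they cover normal, bounded and heteroscedastic regression errors. If the regression errors are $\mathrm N(0,\sigma^2)$, the $\xi_t$ are independent $\mathrm N(0,\varepsilon^2)$. We refer to this case as *normal errors*.

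A *block* is a nonempty connected subset of $\mathcal T$. It is *rooted* if it contains $o$. Put $\mathcal B(t,r)=\{u:d(t,u)\le r\}$, and fix a threshold constant $c$. We *keep* $t$ if, for every $r=0,1,\ldots,i(t)$, there is a block $U$ such that

$$t\in U\subseteq\mathcal B(t,r)\quad\text{and}\quad\sum_{u\in U}Y_u^2>c\,\varepsilon^2(|U|+r). \tag{2.3}$$

Our estimator is $\hat\theta_t=Y_t$ if $t$ is kept, and $\hat\theta_t=0$ otherwise.

No block length or primary resolution level has to be chosen. An isolated coefficient is kept once $Y_t^2>c\varepsilon^2\{i(t)+1\}$, a threshold of the usual logarithmic size. A coefficient with large neighbours may need only $Y_t^2>c\varepsilon^2$. Overlapping blocks were used by Cai and Silverman (2001), and tree-structured rules by Donoho (1997) and Autin (2008). Testing at every scale recalls the method of Lepski, Mammen and Spokoiny (1997).

To compute $\hat\theta$, put $x_u=Y_u^2-c\varepsilon^2$. For adjacent nodes $u\sim v$, define $m_{-1}(u,v)=0$ and

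$$m_r(u,v)=x_u+\sum_{w\sim u,\ w\ne v}m_{r-1}(w,u)_+ .$$

By induction, $m_r(u,v)$ is the largest sum of $x$ over blocks in $\mathcal B(u,r)$ that contain $u$ but not $v$. Hence (2.3) can be satisfied exactly when $x_t+\sum_{w\sim t}m_{r-1}(w,t)_+>c\varepsilon^2r$. All the tests together take $O(n\log n)$ operations.

## 3. The Classes, the Losses and the Modulus

Let $G$ be the group of automorphisms of the rooted tree $\mathcal T$. It is generated by the maps that exchange the two halves of one dyadic interval, carrying their subintervals with them. A nonempty set $\Theta$ of arrays is *location-free* if

$$\theta\in\Theta,\quad\pi\in G,\quad|\theta'|\le|\theta\circ\pi|\qquad\text{imply}\qquad\theta'\in\Theta .$$

Unions, intersections and sums of location-free classes are location-free.

Loss is measured by a norm that is *monotone*, meaning that $|x|\le|y|$ implies $\|x\|\le\|y\|$. The norm is *invariant* if $\|x\circ\pi\|=\|x\|$ for all $\pi\in G$. Put $(\mathcal Mx)_t=\max_{u\in\mathcal B(t,1)}|x_u|$. For finite $q,A\ge1$, a monotone norm is *$(q,A)$-regular* if, for all arrays $x,x_1,\ldots,x_k$,

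$$\Big(\sum_l\|x_l\|^q\Big)^{1/q}\le\Big\|\Big(\sum_l|x_l|^q\Big)^{1/q}\Big\|\quad\text{and}\quad\|\mathcal Mx\|\le A\|x\|. \tag{3.1}$$

The first condition is $q$-concavity (Lindenstrauss and Tzafriri (1979)). The second says that adjacent coefficients carry comparable weight.

**Example 3.1.** *Besov and Triebel–Lizorkin norms.* For real $s$ and $1\le p,r\le q$, put

$$\|x\|_{b^s_{pr}}=\Big\{\sum_i2^{ir(s+1/2-1/p)}\Big(\sum_{i(t)=i}|x_t|^p\Big)^{r/p}\Big\}^{1/r},$$

$$\|x\|_{f^s_{pr}}=\Big\|\Big(\sum_t2^{i(t)r(s+1/2)}|x_t|^r1_t\Big)^{1/r}\Big\|_{L_p[0,1)} .$$

For $1<p<\infty$, the $f^0_{p2}$ norm is equivalent to the $L_p$ norm of the wavelet series (Meyer (1990)). All these norms are monotone and invariant, so their balls are location-free.

They are also $(q,A)$-regular, with $A$ depending only on $q$ and a bound for $|s|$. The first part of (3.1) is Minkowski's inequality. For $b^s_{pr}$ we may take $A=1+2^{|s|+3/2}$. For $f^s_{pr}$, the only step that is not immediate is the replacement of each $1_t$ by the indicator of the parent of $t$. That indicator is at most four times the square of the Hardy–Littlewood maximal function of $1_t$. The bound therefore follows from the boundedness of the maximal operator on $L_{2p}(\ell_{2r})$ (Fefferman and Stein (1971)).

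**Example 3.2.** *Scattered and clustered irregularities.* Let $0<\gamma<1$, $0<s_1<s_2$ and $m_i=2^{\lfloor\gamma i\rfloor}$. Let $\mathcal H$ consist of those $\theta$ for which each level $i$ has a set $S_i$ of $m_i$ nodes such that

$$|\theta_t|\le2^{-i(s_1+1/2)}\ \text{ on }S_i,\qquad|\theta_t|\le2^{-i(s_2+1/2)}\ \text{ on the rest of level }i.$$

Apart from constants, these are the conditions on wavelet coefficients used by Hall, Kerkyacharian and Picard (1999).

Let $\mathcal D\subseteq\mathcal H$ be the subclass in which, for some $x_0$, each $S_i$ fills the dyadic interval of length $m_i2^{-i}$ that contains $x_0$. This idealises the pattern made by the Doppler $|x-x_0|^\beta\cos(|x-x_0|^{-\alpha})$, with $\gamma=\alpha/(\alpha+1)$ and $s_1=\beta/(\alpha+1)$. Both classes are location-free, but $\mathcal D$ is not in general preserved by permutations within levels.

We measure the size of an array relative to noise by the monotone, invariant norm

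$$N(x)=\max_{T\text{ a rooted block}}\Big(|T|^{-1}\sum_{t\in T}x_t^2\Big)^{1/2}.$$

Given a monotone loss, define the moduli

$$\omega(\theta)=\max\{\|\eta\|:\ |\eta|\le|\theta|,\ N(\eta)\le\varepsilon\},\qquad\omega(\Theta)=\sup_{\theta\in\Theta}\omega(\theta). \tag{3.2}$$

We have $J^{-1/2}\max_t|x_t|\le N(x)\le\max_t|x_t|$. Thus $\omega$ lies between the moduli based on the supremum norm at levels $\varepsilon$ and $\varepsilon J^{1/2}$, which are of the kind used by Donoho et al. (1995).

Directly from (3.2),

$$|x|\le\lambda|\theta|\ \text{ and }\ N(x)\le\lambda\varepsilon\quad\text{imply}\quad\|x\|\le\lambda\,\omega(\theta). \tag{3.3}$$

Splitting $\theta'-\theta$ according to whether $|\theta'_t|\le|\theta_t|$, we deduce that for $\lambda\ge2$,

$$N(\theta'-\theta)\le\lambda\varepsilon\quad\text{implies}\quad\|\theta'-\theta\|\le\lambda\{\omega(\theta)+\omega(\theta')\}. \tag{3.4}$$

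For the Euclidean norm we write $\omega_2$. In this case the modulus reduces to the ideal risk of tree pruning, studied by Donoho (1997).

**Proposition 3.1.** *We have $\omega_2(\theta)^2=\min_T\{\varepsilon^2|T|+\sum_{t\notin T}\theta_t^2\}$, where $T$ ranges over the rooted blocks and the empty set.*

## 4. Main Results

Define the minimax risks

$$R(\Theta)=\inf_{\tilde\theta}\sup_{\theta\in\Theta}\sup_{P\in\mathcal I}E\|\tilde\theta-\theta\|,\qquad R_2(\Theta)=\inf_{\tilde\theta}\sup_{\theta\in\Theta}E|\tilde\theta-\theta|_2^2,$$

the second being computed under normal errors. The competing estimators $\tilde\theta$ may depend on both the class and the loss. Throughout, $K$ denotes a positive absolute constant whose value may change between appearances.

Assume that the loss is $(q,A)$-regular and that $c\ge28+16q\log(2A)$. We call these conditions (C). By Example 3.1, one value of $c$ satisfies (C) for all the norms there with $p,r\le q$ and $|s|$ below a given bound. The Euclidean norm is $(2,2)$-regular, and for it $c\ge73$ suffices.

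**Theorem 4.1.** *Let $\Theta$ be any location-free class. If the loss is invariant and conditions* (C) *hold, then*

$$\sup_{\theta\in\Theta}\sup_{P\in\mathcal S}\big(E\|\hat\theta-\theta\|^q\big)^{1/q}\le Kc^{1/2}\{R(\Theta)+\varepsilon\|e_o\|\}.$$

*If the errors are normal and $c\ge73$, then*

$$\sup_{\theta\in\Theta}E|\hat\theta-\theta|_2^2\le Kc\,\{R_2(\Theta)+\varepsilon^2\}.$$

*The additive terms may be omitted if $\varepsilon e_o\in\Theta$.*

Theorem 4.1 follows at once from the next two results, since $\varepsilon e_o\in\Theta$ implies $\omega(\Theta)\ge\varepsilon\|e_o\|$. The first is an oracle inequality, and does not require the loss to be invariant. The second does not require it to be regular.

**Theorem 4.2.** *If conditions* (C) *hold, then for every $\theta$ and every error law in $\mathcal S$,*

$$\big(E\|\hat\theta-\theta\|^q\big)^{1/q}\le Kc^{1/2}\{\omega(\theta)+\varepsilon\|e_o\|\}.$$

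**Theorem 4.3.** *For every location-free class $\Theta$ and every monotone, invariant norm,*

$$K^{-1}\omega(\Theta)\le R(\Theta)\le K\omega(\Theta).$$

*Furthermore, $K^{-1}\omega_2(\Theta)^2\le R_2(\Theta)\le K\omega_2(\Theta)^2$.*

Both lower bounds come from the following construction.

**Theorem 4.4.** *There is an absolute constant $\kappa>0$ with the following property. If $N(\eta)\le\varepsilon$, there is a random triple $(\pi,\vartheta,P)$, taking finitely many values, with $\pi\in G$, $\vartheta$ an array and $P\in\mathcal I$, such that:*

(i) *$|\vartheta_{\pi(t)}|\le|\eta_t|$ and $E|\vartheta_{\pi(t)}|\ge\kappa|\eta_t|$ for every $t$;*

(ii) *if $\xi$ has law $P$ given the triple, then $\vartheta+\xi$ has independent and identically distributed components, and its law is in $\mathcal I$.*

**Remark 4.1.** *Relation to earlier work.* Donoho, Liu and MacGibbon (1990) evaluated the minimax squared error, up to a constant, for orthosymmetric sets that are convex and quadratically convex. Theorem 4.3 replaces convexity by invariance. For squared error, upper bounds of the order in Proposition 3.1 also follow from penalised least squares (Birgé and Massart (2001)). The new point in that case is that the bound is sharp on every location-free class.

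The closest analogue of Theorem 4.4 known to us is due to Hua, Song and Tudose (2026). They couple a small multiple of any centred, finitely supported sub-Gaussian vector with a standard normal vector, so that the difference is conditionally centred and uniformly log-concave. The components of that difference may be dependent, whereas ours are conditionally independent.

**Remark 4.2.** *Individual signals.* Apply Theorem 4.1 to the smallest location-free class containing a given $\theta$. Up to the additive term, no estimator can improve on the risk of $\hat\theta$ at $\theta$ by more than a constant factor and maintain that improvement over all shrunken and rearranged copies of $\theta$ and all laws in $\mathcal I$. In the language of Kerkyacharian and Picard (2000), the maxiset of $\hat\theta$, at any rate no faster than the parametric one, contains every location-free class on which that rate is attainable.

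**Remark 4.3.** *Dopplers that determine the rate.* The condition $\gamma<(2s_1+1)/(2s_2+1)$ of Hall, Kerkyacharian and Picard (1999) makes the smooth component dominant. Without it, clustering affects the rate, as the next result shows.

**Proposition 4.1.** *In Example* 3.2, *let $\varepsilon^2=1/n$ and $\rho=1-\gamma/(2s_1+1)$. As $n\to\infty$, $R_2(\mathcal D)$ is of exact order $n^{-2s_2/(2s_2+1)}+n^{-\rho}$, while $R_2(\mathcal H)$ is at least of order $(n^{-1}\log n)^\rho$.*

Under normal errors, an estimator that commutes with permutations within levels has the same maximum risk on $\mathcal D$ as on $\mathcal H$. This applies to term-by-term thresholding, and to the usual levelwise empirical Bayes and false discovery rate rules. When $\gamma\ge(2s_1+1)/(2s_2+1)$, all of them lose a power of $\log n$ on $\mathcal D$, and $\hat\theta$ does not.

**Remark 4.4.** *Normal errors and other losses.* The first lower bound in Theorem 4.3 can fail if $\mathcal I$ is replaced by the normal law alone.

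**Proposition 4.2.** *Let $\varepsilon=1$ and use the $b^{-1/6}_{11}$ norm. For each sufficiently large integer $L$ there are a depth $J$ and a location-free class $\Theta$ such that $\omega(\Theta)\ge L^2$, while the minimax risk under normal errors is at most $4L$.*

**Remark 4.5.** *Dependence of $c$ on the range of losses.* Some restriction on that range is unavoidable. Suppose an estimator satisfies $E|\tilde\theta-\theta|_2^2\le L\{\omega_2(\theta)^2+\varepsilon^2\}$ for all $\theta$, under normal errors. Take $\theta=\lambda e_t$, with $i(t)=i$ and $\lambda^2=8L(i+2)\varepsilon^2$. The event $|\tilde\theta_t|\ge\lambda/2$ then has probability at least $\frac12$. By the Cauchy–Schwarz inequality, it has probability at least $\frac14e^{-8L(i+2)}$ when the signal is zero. If $2^s>e^{8L}$, the $b^s_{22}$ risk at zero, divided by $\varepsilon$, is therefore unbounded as $J\to\infty$.

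**Remark 4.6.** *Losses that are not regular.* Norms of supremum type are covered by Theorem 4.3, but not by Theorem 4.1. For any one monotone norm, adaptation to the class remains possible in probability. Fix $\lambda\ge1$, and let $\tilde\theta$ minimise $\omega(\cdot)$ subject to $N(Y-\tilde\theta)\le\lambda\varepsilon$. By (3.4) and Lemma 5.1 below, $\|\tilde\theta-\theta\|\le4\lambda\omega(\theta)$ with probability at least $1-24e^{-\lambda^2/4}$.

## 5. Proofs

**Proof of Theorem 4.2.** By scaling we may take $\varepsilon=1$. Put $Z=N(\xi)$, and let $\mathcal K$ be the set of nodes that are not kept.

*Part (a): Noise in blocks.*

**Lemma 5.1.** *If $e^b\ge24$ and $r\ge0$, then for every $t$,*

$$P\Big\{\sum_{u\in U}\xi_u^2>4b(|U|+r)\text{ for some block }U\ni t\Big\}\le24e^{-b(r+1)}.$$

*Consequently $P(Z>\lambda)\le24e^{-\lambda^2/4}$ for all $\lambda>0$, and $(EZ^q)^{1/q}\le Kq^{1/2}$.*

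**Proof.** At most $8^m$ blocks of size $m$ contain $t$. Indeed, a block is determined by exploring it from $t$ and recording, at each node, which of its at most three neighbours are added.

Let $|U|=m$. In (2.2), take $u$ to be $2^{-1/2}$ times an independent standard normal vector supported on $U$, and integrate. This gives $E\exp(\frac14\sum_U\xi_u^2)\le2^{m/2}$. By Markov's inequality, the probability in question is at most $\sum_{m\ge1}12^me^{-b(m+r)}\le24e^{-b(r+1)}$.

For the tail of $Z$, take $t=o$, $r=0$ and $b=\lambda^2/4$. That bound is trivial when $e^b<24$.

*Part (b): The discarded coefficients.*

**Lemma 5.2.** *Whatever the data, $N(Y1_{\mathcal K})^2\le3c$.*

**Proof.** Fix a rooted block $T$. For each $t\in\mathcal K\cap T$, choose a radius $r(t)\le i(t)$ at which no block satisfies (2.3). Select $t_1,t_2,\ldots$ in turn, taking $t_k$ to have the largest radius $r_k=r(t_k)$ among the nodes of $\mathcal K\cap T$ outside $\bigcup_{l<k}\mathcal B(t_l,r_l)$. The resulting balls cover $\mathcal K\cap T$, and

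$$d(t_k,t_l)>\max(r_k,r_l)\quad\text{for }k\ne l. \tag{5.1}$$

Hence the balls $\mathcal B(t_k,r_k/2)$ are disjoint. The $k$th contains $t_k$ and $\lfloor r_k/2\rfloor$ of its ancestors, all of which are in $T$. It follows that $\sum_kr_k\le2|T|$.

Assign each $u\in T\cap\bigcup_k\mathcal B(t_k,r_k)$ to the least index $k$ that minimises $d(u,t_k)-r_k$. Let $U_k$ be the set assigned to $k$. The minimum is nonpositive, so $U_k\subseteq\mathcal B(t_k,r_k)$. By (5.1), $t_k\in U_k$.

If $u\in U_k$ and $v$ lies on the path from $u$ to $t_k$, then $v\in T$, and for every $l$,

$$d(v,t_l)-r_l\ge d(u,t_l)-r_l-d(u,v)\ge d(u,t_k)-r_k-d(u,v)=d(v,t_k)-r_k .$$

The second inequality is strict if $l<k$. Thus $v\in U_k$, and so $U_k$ is a block. It violates the inequality in (2.3) for $(t_k,r_k)$. Therefore

$$\sum_{t\in\mathcal K\cap T}Y_t^2\le c\sum_k(|U_k|+r_k)\le3c|T|,$$

which proves the lemma.

By Lemma 5.2, $N(\theta1_{\mathcal K})\le(3c)^{1/2}+Z$. Hence, by (3.3),

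$$\|\theta1_{\mathcal K}\|\le\{(3c)^{1/2}+Z\}\,\omega(\theta). \tag{5.2}$$

*Part (c): The retained coefficients.* Let $S=\{t:|\theta_t|>1\}\cup\{o\}$, and put $d_t=d(t,S)\le i(t)$. By (3.2), $\|1_S\|\le\omega(\theta)+\|e_o\|$. Put $b=(c-2)/8$. Conditions (C) give $e^b\ge24$ and $b\ge2q\log(2A)$.

Suppose $t$ is kept and $d_t\ge1$. Then (2.3) holds with $r=d_t-1$, for a block $U$ on which $|\theta_u|\le1$. Since $\xi_u^2\ge\frac12Y_u^2-1$ on $U$, we have $\sum_U\xi_u^2>4b(|U|+r)$. By Lemma 5.1,

$$P(t\notin\mathcal K)\le24e^{-bd_t},$$

and this is trivially true when $d_t=0$.

By (2.2), $(E|\xi_t|^{2q})^{1/(2q)}\le Kq^{1/2}$. The Cauchy–Schwarz inequality now gives

$$\big(E|\xi_t|^q1_{\{t\notin\mathcal K\}}\big)^{1/q}\le Kq^{1/2}(2A)^{-d_t}\le Kq^{1/2}\sum_{m\ge0}(2A)^{-m}(\mathcal M^m1_S)_t .$$

The first part of (3.1) implies $(E\|X\|^q)^{1/q}\le\|(E|X|^q)^{1/q}\|$ for finitely valued random arrays $X$. By approximation it does so whenever $X$ has finite $q$th moments. Using also the second part of (3.1), we obtain

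$$\big(E\|\xi1_{\mathcal T\setminus\mathcal K}\|^q\big)^{1/q}\le2Kq^{1/2}\|1_S\|. \tag{5.3}$$

Since $\hat\theta-\theta=\xi1_{\mathcal T\setminus\mathcal K}-\theta1_{\mathcal K}$ and $q\le c$, the theorem follows from (5.2), (5.3) and Lemma 5.1.

**Proof of Theorem 4.4.**

*Part (a): Preliminaries.* It suffices to treat $N(\eta)\le1/10$, with $\mathcal I(K_0)$ in place of $\mathcal I$ for an absolute constant $K_0\ge1$. The general case follows on applying that result to $\eta/(10\varepsilon)$, and multiplying signal and errors by $\varepsilon/K_0$.

A *slot* is a pair $(x,a)$, where $x\in\mathcal T$ and $a=2^m$ for some $m\in\mathbb Z$. The data will be

$$Y_x=\sum_aa\,\zeta_{xa}X_{xa}. \tag{5.4}$$

Here the $\zeta_{xa}$ are fair signs, independent of each other and of everything else, and $X_{xa}=1$ for $a<1$. For $a\ge1$, the $X_{xa}$ will be independent Bernoulli variables with success probabilities $p_a=\exp(-a^2)$. We shall generate them in such a way that some terms of (5.4) can be regarded as signal.

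Let $a_t$ be the largest power of 2 not exceeding $|\eta_t|$, with $a_t=0$ if $\eta_t=0$. Choose a parity by tossing a fair coin, and condition on the outcome until Part (e). Let $\mathcal F$ be the set of nodes whose level has that parity.

We regard $\mathcal F$ as a forest in which the *offspring* of $v$ are its four grandchildren in $\mathcal T$, when these exist. Denote them by $v\cdot k$, where $k\in\mathbb Z_2^2$ records the two further binary digits. A node $t\in\mathcal F$ is a *mark* if $a_t\ge1$.

A subtree $\Gamma$ of $\mathcal F$ that contains a root of $\mathcal F$ lies in a rooted block of size at most $2|\Gamma|$. Hence

$$\sum_{t\in\Gamma}a_t^2\le|\Gamma|/50. \tag{5.5}$$

*Part (b): Grouping the marks into clusters.* We classify the nodes of $\mathcal F$ from the bottom upwards. A node is *active* if it is a mark or has an open offspring. An active node $v$ receives two numbers $W(v)$ and $\delta(v)$, and it is *open* if $W(v)>8$.

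An unmarked node with exactly one open offspring $u$ is a *link*. It is a *fork* if in addition $\delta(u)\le1/16$. At a fork, put

$$W(v)=\tfrac23\{W(u)+1\},\qquad\delta(v)=\delta(u). \tag{5.6}$$

At any other active node, put

$$W(v)=w_v\prod_uW(u),\qquad\delta(v)=1_{\{v\text{ is a mark}\}}+\tfrac13\sum_u\delta(u). \tag{5.7}$$

Here $u$ ranges over the open offspring of $v$, and $w_v$ equals $1+1/p_{a_v}$ at a mark and 1 otherwise. Always $W(v)>1$. Informally, $W$ measures how conspicuous the marks attached to $v$ still are, and $\delta$ measures how much room their decoys occupy.

For active $v$, let $\Gamma(v)$ consist of $v$ and all nodes reached from it by passing repeatedly to open offspring.

**Lemma 5.3.** *No root of $\mathcal F$ is active.*

**Proof.** Put $\Psi(v)=W(v)\max\{1,48\delta(v)\}$, so that $\Psi(v)\ge1$. At a fork, $W(u)>8$ gives $\Psi(v)\le\frac34\Psi(u)$. At any other link, $48\delta(u)>3$ gives $\Psi(v)=\frac13\Psi(u)$. At an active node that is not a link, (5.7) gives $\Psi(v)\le50w_v\prod_u\Psi(u)$.

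Suppose a root $v$ is active, and that $\Gamma=\Gamma(v)$ contains $m$ marks. Every leaf of $\Gamma$ is a mark, so at most $2m$ nodes of $\Gamma$ are not links. At each mark, $a_t\ge1$ and $\log w_t\le2a_t^2$. Therefore

$$0\le\log\Psi(v)\le2\sum_\Gamma a_t^2+2m\log50-(|\Gamma|-2m)\log\tfrac43\le11\sum_\Gamma a_t^2-|\Gamma|\log\tfrac43 .$$

By (5.5) the right-hand side is negative, which is a contradiction.

Call an active node $h$ that is not open a *head*, and call $\Gamma(h)$ its *cluster*. By Lemma 5.3, the clusters partition the active nodes. Every head has $W(h)\le8$.

*Part (c): Hiding one cluster.* For active $v$, define a labelled tree $\mathcal E(v)$ recursively. Its root has label $v$. If $v$ is a fork, attach to the root three copies of $\mathcal E(u)$, where $u$ is the open offspring. Otherwise attach one copy of $\mathcal E(u)$ for each open offspring $u$. The nodes whose labels are marks are called *sites*. By (5.6) and (5.7),

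$$\delta(v)=\sum_{\text{sites }y\text{ of }\mathcal E(v)}3^{-\operatorname{depth}(y)}. \tag{5.8}$$

A *selection* is a subtree obtained by descending from the root, retaining one of the three copies at each fork and all the attached copies elsewhere. It contains exactly one node with each label in $\Gamma(v)$.

Give each site a binary variable, or *bit*. The *nominal probability* of a site with label $t$ is $p_{a_t}$. Let $Q_v$ be the law under which the bits are independent with their nominal success probabilities.

A product law for the bits is *quiet* if every success probability is at most twice its nominal value. It is *planted* if the bits in some selection all equal 1, and every other success probability is at most twice its nominal value. All mixtures below are finite.

**Lemma 5.4.** *For each active $v$ there is a mixture $\mu_v$ of planted laws such that $Q_v+s(\mu_v-Q_v)$ is a mixture of quiet laws whenever $|s|\le1/\{W(v)-1\}$.*

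**Proof.** Say that a pair $(Q,\mu)$ has *constant* $M$ if $L(s)=Q+s(\mu-Q)$ is a mixture of quiet laws for $|s|\le1/M$. Note that $L(1)=\mu$. Since $L$ is affine, a mixture $E\bigotimes_jL_j(s_j)$ is an affine function of the moments $E\prod_{j\in B}s_j$, where $B$ ranges over nonempty sets of indices. It equals $\bigotimes_jQ_j$ when these moments vanish. We use three constructions.

*One site.* Let the nominal probability be $p$, and let $\mu$ be the point mass at 1. Then $L(s)$ has success probability $p+s(1-p)$, which lies in $[0,2p]$ for $|s|\le p$. The pair has constant $1/p$.

*Products.* Let two pairs on disjoint sets of sites have constants $M_1$ and $M_2$. Put $Q=Q_1\otimes Q_2$, $\mu=\mu_1\otimes\mu_2$ and $M=M_1+M_2+M_1M_2$. For $|s|\le1/M$, draw signs $(\chi_1,\chi_2)$ with probabilities

$$\tfrac14\{1+s(M_1\chi_1+M_2\chi_2+M_1M_2\chi_1\chi_2)\},$$

and put $s_j=\chi_j/M_j$. Then $Es_1=Es_2=Es_1s_2=s$. Hence $E\{L_1(s_1)\otimes L_2(s_2)\}=Q+s(\mu-Q)$, and this is a mixture of quiet laws. The product thus has constant $M$, where $1+M=(1+M_1)(1+M_2)$.

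*Three copies.* Take three copies of a pair with constant $M$, and put $Q'=Q^{\otimes3}$. Choose one of the three indices uniformly, and give it the value $s_j=1$. Give the other two the values $\chi/M$ and $\chi'/M$, where $\chi$ and $\chi'$ are signs with zero means and $E\chi\chi'=-\frac13$. Then $\mu'=E\bigotimes_jL(s_j)$ is a mixture of planted laws, and its moments are

$$Es_j=\frac13,\qquad Es_js_l=-\frac1{9M^2}\quad(j\ne l),\qquad Es_1s_2s_3=-\frac1{3M^2}. \tag{5.9}$$

For $\chi\in\{-1,1\}^3$, define

$$H(\chi)=\tfrac13M(\chi_1+\chi_2+\chi_3-\chi_1\chi_2\chi_3)-\tfrac19(\chi_1\chi_2+\chi_1\chi_3+\chi_2\chi_3).$$

The expression in the first parentheses is twice the majority of the three signs. (Amplification by majority goes back to von Neumann (1956).) Therefore $|H|\le M'=(2M+1)/3$.

For $|s|\le1/M'$, draw $\chi$ with probabilities $\frac18\{1+sH(\chi)\}$. The moments of the variables $\chi_j/M$ are $s$ times those in (5.9). Hence $E\bigotimes_jL(\chi_j/M)=Q'+s(\mu'-Q')$, and this is a mixture of quiet laws. The new pair has constant $M'$, where $1+M'=\frac23\{(1+M)+1\}$.

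With $W=1+M$, the first two constructions give (5.7) and the third gives (5.6). The lemma follows by induction.

At a head $h$, write $W=W(h)$. Lemma 5.4 gives the decomposition

$$Q_h=\frac1W\,\mu_h+\Big(1-\frac1W\Big)\Big\{Q_h-\frac{\mu_h-Q_h}{W-1}\Big\}, \tag{5.10}$$

in which the law in braces is a mixture of quiet laws.

Independently for each cluster, use (5.10) to draw a *plan*. A plan consists of a product law for the bits, a selection, and a record of which term of (5.10) was used. With probability $1/W\ge1/8$ the first term is used. We then call the cluster *present*, and the law is planted on the selection. Otherwise the law is quiet, and we use an arbitrary fixed selection. Finally, draw the bits from the law in the plan. Their unconditional law is $Q_h$.

*Part (d): Placing the clusters.* Any family of shifts $b_v\in\mathbb Z_2^2$, $v\in\mathcal F$, defines a map $\pi$ that fixes the roots of $\mathcal F$ and satisfies

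$$\pi(v\cdot k)=\pi(v)\cdot(k+b_v).$$

A shift only flips binary digits, so $\pi$ extends to an element of $G$.

Independently of all plans and bits, draw independent uniform shifts $b_v$ for the inactive nodes $v$, and $b_y$ for the nodes $y$ of all the trees $\mathcal E(h)$ with $h$ a head. Call these the *auxiliary shifts*. Treat the clusters in a fixed order in which the levels of their heads are nondecreasing. When the cluster with head $h$ is reached, $\pi(h)$ has already been determined.

Give each node $y$ of $\mathcal E(h)$ a position $x(y)\in\mathcal F$, starting with $\pi(h)$ for the root. Suppose $y$ has label $v$.

- If $v$ is not a fork, place the offspring of $y$ labelled $v\cdot k$ at $x(y)\cdot(k+b_y)$.
- If $v$ is a fork with open offspring $v\cdot k$, index the three copies by $l\in\mathbb Z_2^2\setminus\{0\}$. Place the root of copy $l$ at $x(y)\cdot(k+l+b_y)$.

These positions are distinct, and they do not depend on the plan or the bits of the current cluster.

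For $v\in\Gamma(h)$, let $y$ be the selected node with label $v$. Put $b_v=b_y$ if $v$ is not a fork, and $b_v=b_y+l$ if $v$ is a fork at which copy $l$ is selected. Then every selected node with label $v$ has position $\pi(v)$.

A site $y$ with label $t$ now *claims* the slot $(x(y),a_t)$, unless an earlier cluster has claimed it. At a claimed slot, let $X_{xa}$ be the bit of the claiming site. When all clusters have been treated, give each remaining slot with $a\ge1$ a fresh Bernoulli variable with success probability $p_a$.

**Lemma 5.5.** *The variables $X_{xa}$, $a\ge1$, are independent, with success probabilities $p_a$. Given all the plans, the selected site of any given mark claims its slot with probability at least $\frac12$.*

**Proof.** Condition on the auxiliary shifts. The slots claimed by a cluster, and the sites that claim them, are determined by the earlier plans. The bits of the cluster are independent of all earlier plans and bits, and have law $Q_h$.

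Fix binary values $z_{xa}$ on a finite set of slots with $a\ge1$. After each stage, form the product, over those of these slots that have been filled, of

$$1_{\{X_{xa}=z_{xa}\}}\big/\{p_a^{z_{xa}}(1-p_a)^{1-z_{xa}}\}.$$

These products form a martingale with mean 1, the last stage being the filling of the unclaimed slots. The expectation of the final product gives the first assertion.

Now condition on all the plans, and on the auxiliary shifts of the inactive and selected nodes. This fixes $\pi$. The shifts of the unselected nodes remain independent and uniform.

Suppose the selected site of a mark $t$ fails to claim its slot. Then a site $y$ of another cluster has position $\pi(t)$. Since $\pi$ is injective, $y$ is unselected. Let $v$ be the label of the last selected node on the path to $y$ in its tree. Then $v$ is a fork. Also $\pi(v)$ is a strict ancestor of $\pi(t)$, so $v$ is the ancestor of $t$ that lies $m+1$ generations above it in $\mathcal F$, for some $m\ge0$. The site $y$ has depth $m$ in one of the two unselected copies of $\mathcal E(u)$ at that fork.

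For each $m$ there is at most one such $v$. By (5.8) there are then at most $2\cdot3^m\delta(u)\le3^m/8$ possible sites $y$. The position of each is uniform over $4^m$ nodes, because it is determined by the shifts of $m$ unselected nodes. The probability of failure is therefore at most

$$\tfrac18\sum_{m\ge0}(3/4)^m=\tfrac12 .$$

*Part (e): Signal and errors.* Say that $t\in\mathcal T$ is *shown* if $0<a_t<1$, or if $t$ is a mark whose cluster is present and whose selected site claims its slot. Put $\vartheta_{\pi(t)}=a_t\zeta_{\pi(t)a_t}$ if $t$ is shown, and $\vartheta_{\pi(t)}=0$ otherwise.

Allowing for the choice of parity, each $t$ with $\eta_t\ne0$ is shown with probability at least $\frac12\cdot\frac18\cdot\frac12$. Since $|\eta_t|/2\le a_t\le|\eta_t|$, we obtain (i) with constant $1/64$.

For shown $t$ we have $X_{\pi(t)a_t}=1$. Hence $\xi=Y-\vartheta$ is the sum (5.4) with the slots of the shown nodes omitted. Condition on the parity, the plans, the auxiliary shifts and the signs used in $\vartheta$. These take finitely many values and determine $(\pi,\vartheta)$. Let $P$ be the conditional law of $\xi$.

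Conditionally, the remaining signs and bits are independent. Each remaining bit with $a\ge1$ has success probability at most $2p_a$. So under $P$ the $\xi_x$ are independent and symmetric. A sum of distinct powers of 2 is at most twice its largest term, so for $\lambda\ge1$,

$$P(|\xi_x|>\lambda)\le\sum_{a>\lambda/2}2e^{-a^2}\le4e^{-\lambda^2/4}.$$

It follows that $P\in\mathcal I(K_0)$ for an absolute constant $K_0$. By Lemma 5.5, the $Y_x$ are independent and identically distributed, with the same law for either parity. They are symmetric and satisfy the same tail bound. This proves (ii).

**Proof of Theorem 4.3.** Take $\varepsilon=1$. For the upper bounds, choose $\tilde\theta$ measurably from a countable dense subset of $\Theta$, so that

$$N(Y-\tilde\theta)\le\inf_{\theta'\in\Theta}N(Y-\theta')+1 .$$

Then $N(\tilde\theta-\theta)\le2Z+2$. By (3.4), $\|\tilde\theta-\theta\|\le(4Z+4)\,\omega(\Theta)$. Both upper bounds now follow from Lemma 5.1.

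For the lower bounds, let $\eta\in\Theta$ satisfy $N(\eta)\le1$, and apply Theorem 4.4. Both $\vartheta$ and $0$ belong to $\Theta$. The array $Y=\vartheta+\xi$ can be viewed as data with signal $\vartheta$ and error law $P$. It can equally be viewed as data with signal zero and an error law in $\mathcal I$. Twice the maximum risk of any estimator $\tilde\theta$ is therefore at least

$$E\|\tilde\theta(Y)-\vartheta\|+E\|\tilde\theta(Y)\|\ge E\|\vartheta\|=E\big\||\vartheta\circ\pi|\big\|\ge\big\|E|\vartheta\circ\pi|\big\|\ge\kappa\|\eta\|.$$

Hence $R(\Theta)\ge\frac12\kappa\,\omega(\Theta)$.

For normal errors we use an information bound of the kind employed by Russo and Zou (2016). Since $\vartheta=E(Y\mid\pi,\vartheta,P)$, Jensen's inequality shows that $\vartheta$ satisfies (2.2). Let $\nu$ be the law of $V=2^{-1/2}\vartheta$. It is supported in $\Theta$, and $\log Ee^{\langle u,V\rangle}\le|u|_2^2/4$.

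Observe $V$ with standard normal errors. Let $\nu_y$ be the posterior law given data $y$, and $\bar V$ its mean. Write KL for Kullback–Leibler divergence. The variational inequality for KL gives

$$\mathrm{KL}(\nu_y,\nu)\ge\sup_u\{\langle u,\bar V\rangle-|u|_2^2/4\}=|\bar V|_2^2 .$$

The mean of the left-hand side is the mutual information between $V$ and the data. This is at most $E\,\mathrm{KL}\{\mathrm N(V,I),\mathrm N(0,I)\}=\frac12E|V|_2^2$. The Bayes risk is therefore

$$E|V|_2^2-E|\bar V|_2^2\ge\tfrac12E|V|_2^2\ge\tfrac14\kappa^2|\eta|_2^2 .$$

Taking the supremum over $\eta$ completes the proof.

**Proof of Proposition 3.1.** We use the standard argument for polymatroids (Edmonds (1970)). Let $\eta$ attain the maximum in (3.2). Clearly $|\eta|_2^2\le\varepsilon^2|T|+\sum_{t\notin T}\theta_t^2$ for every $T$.

Call a rooted block *tight* if $\sum_T(\varepsilon^2-\eta_t^2)=0$. This sum is additive in $T$, and is nonnegative on rooted blocks, which are closed under union and intersection. So the union $T^*$ of all tight blocks is tight or empty. If $t\notin T^*$ then $|\eta_t|=|\theta_t|$, since otherwise $|\eta_t|$ could be increased. Equality therefore holds for $T^*$.

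**Proof of Proposition 4.1.** Put $i_k=\lfloor J/(2s_k+1)\rfloor$ for $k=1,2$. Given $\theta\in\mathcal D$, let $T$ consist of all nodes of level at most $i_2$, together with the sets $S_i$ for $i\le i_1$ and their ancestors. Then

$$|T|\le2^{i_2+1}+\sum_{i\le i_1}(2m_i+i)=O(2^{i_2}+2^{\gamma i_1}),$$

$$\sum_{t\notin T}\theta_t^2=O\big(2^{-2s_2i_2}+2^{-(2s_1+1-\gamma)i_1}\big).$$

Proposition 3.1 and Theorem 4.3 give the upper bound. For the lower bound, take $\eta$ in (3.2) to be $\varepsilon$ times the indicator of level $i_2$, or of $S_{i_1}$.

For $\mathcal H$, let $i$ be the largest integer with $i2^{i(2s_1+1)}\le n$. Let $S_i$ contain one descendant of each node of level $\lfloor\gamma i\rfloor$. Put $\eta_t^2=(1-\gamma)i/n$ on $S_i$, and $\eta_t=0$ elsewhere. The paths from level $\lfloor\gamma i\rfloor$ to $S_i$ are disjoint, and each has at least $(1-\gamma)i$ nodes. Hence $N(\eta)\le\varepsilon$. Also $\eta\in\mathcal H$, and $|\eta|_2^2$ is of order $(n^{-1}\log n)^\rho$. Now apply Theorem 4.3.

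**Proof of Proposition 4.2.** Put $h=L^2$, $J=3hL+1$ and $H_0=\{o\}$. To obtain $H_{k+1}$, take all descendants of $H_k$ that lie $2h$ levels lower, and replace each by its leftmost descendant a further $h$ levels lower. Thus $H_k$ has $4^{hk}$ nodes, each of weight $4^{-hk}$ in the norm.

Let $\eta=L$ on $H_1\cup\cdots\cup H_L$, and $\eta=0$ elsewhere. Each node of the support ends its own path of $h$ nodes, and these paths are disjoint. Hence $N(\eta)\le1$, while $\|\eta\|=L^2$. Let $\Theta$ be the smallest location-free class containing $\eta$.

For $x$ of level $3hk$, with $k\ge1$, and for $1\le m\le L-k$, put

$$S_{xm}=4^{-hm}\sum_u(Y_u^2-1),$$

summed over the $8^{hm}$ descendants of $x$ that lie $3hm$ levels lower. Estimate $\theta_x$ by $Y_x$ if some $S_{xm}$ exceeds 1. Estimate all other coefficients by zero. The decision at $x$ is independent of $\xi_x$.

Each $\theta\in\Theta$ is dominated by a rearrangement of $\eta$. Call the nodes in the support of that rearrangement *hubs*. If $x$ is not a hub, there is no signal below it. The chi-squared tail bound then gives $P(S_{xm}>1)\le\exp(-2^h/8)$. Such nodes have total weight at most $L2^{hL}$, so they contribute $o(1)$ to the risk as $L\to\infty$. Retained hubs contribute at most $L$.

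Call a hub $x$ *live* if $ES_{xm}\ge2$ for some $m$. Since $\operatorname{var}S_{xm}\le6\cdot2^{-h}$, Chebyshev's inequality shows that discarded live hubs contribute $o(1)$.

Finally, consider the hubs that are not live and have no such hub above them. Their weights sum to at most 1. Let $x$ be one of them, with weight $w$. By the Cauchy–Schwarz inequality, the part of $\theta$ at and below $x$ has norm at most $w(L+2^{1/2}L)$. The total risk is therefore at most $(2+2^{1/2})L+o(1)$, uniformly over $\Theta$. This is less than $4L$ for large $L$.
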